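# Two-Stage Sequential Optimization with Few Design Points: Optimal Rates in Iterations and Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage sequential methods for simulation optimization add one design point per iteration and then spend a budget of replications on the points at hand. For the eTSSO algorithm, Pedrielli, Wang and Ng (2020) bound the expected distance to the minimizer, after $K$ iterations and $T$ replications, by $T^{-1/2}$ times a factor that grows exponentially in $K$. We determine the smallest possible factor, jointly in $K$ and $T$, for objectives on $[0,1]^d$ that lie in the native space of the Gaussian kernel and have a nondegenerate interior minimizer. A number of points of order $\log\log T$ is necessary for any polynomial rate and is sufficient for error $T^{-1/2+o(1)}$. When $\log\log T\ll K\ll\log T/\log\log T$, the optimal error is $T^{-1/2+(1+o(1))d/(2K)}$. It stops improving at the sharp threshold $K\sim d\log T/\log\log T$. The lower bounds hold for all adaptive randomized procedures. The upper bounds are attained by a kriging procedure that needs no noise variances. Under the random budget rule of eTSSO, this procedure replaces the exponential factor by $\log T/\log\log T$.

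**Keywords:** Global Optimization; Simulation-Optimization; Two-Stage Sequential Optimization; Replication; Minimax Rates

## 1 Introduction and Motivation

The user of a noisy simulator spends two resources: replications, and distinct input configurations. Replications reduce the noise. Distinct configurations reveal the shape of the response, but each may carry a set-up cost, and each enlarges the linear system of a kriging model (Binois et al., 2019). This paper asks how accurately a minimizer can be located when both resources are limited.

Two lines of work bear on the question. *Direct methods* estimate gradients from function values. For strongly convex objectives of smoothness $\beta$, the optimal location error after $T$ replications is $T^{-(\beta-1)/(2\beta)}$ (Fabian, 1967; Polyak and Tsybakov, 1990). Later work treats infinite smoothness (Bach and Perchet, 2016), sharper minimax bounds (Akhavan et al., 2023; Zhang et al., 2026), and rounds of adaptivity (Loginov et al., 2026). These analyses place no limit on the number of distinct points.

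*Surrogate methods* fit a metamodel and use it to guide sampling, often through expected improvement (Jones et al., 1998; Bull, 2011). For the Gaussian kernel and unknown heteroscedastic noise, Wang et al. (2026) obtain an optimality gap $\widetilde O(T^{-1/2})$ with up to order $T/\log T$ points. Calandriello et al. (2022) obtain regret guarantees with a number of points governed by the information gain, which is polylogarithmic for this kernel.

The Two-Stage Sequential Optimization algorithm, TSSO (Quan et al., 2013), couples the two resources explicitly. At iteration $k$, a search stage adds one point. An evaluation stage then distributes replications by Optimal Computing Budget Allocation, OCBA (Chen et al., 2000). Pedrielli et al. (2020) introduce eTSSO, whose budget per iteration grows by a random factor $C_k\le2$. Building on Pasupathy et al. (2018), their Theorem 3 states the bound

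$$E|X^*_{k+1}-x^*|=O\Big(\big(E[C_k]^{1/2}(\ell+\varepsilon)\big)^{k}\,E_kW_{k+1}^{-1/2}\Big),\qquad \ell=(1-1/k)^{1/d},\tag{1}$$

where $X_k^*$ is the reported point and $W_k$ is the cumulative budget. They argue that $E[C_k]\to2$, so the factor in front of the Monte Carlo rate grows exponentially.

We find the best factor that any procedure can have. Let $m_T$ solve $m_T^{m_T}=T$, so that $m_T\sim\log T/\log\log T$, and put

$$R(p,T)=\sqrt p\;T^{1/(2p)}\quad(p\le m_T),\qquad R(p,T)=m_T\quad(p\ge m_T).$$

Theorem 3 below shows that, for every small $\epsilon>0$, the minimax location error $\mathcal E(K,T)$ with $K$ points and $T$ replications satisfies

$$c\left(\mathrm e^{-C2^K}+\frac{R((1+\epsilon)K/d,\,T)}{\sqrt T}\right)\le\mathcal E(K,T)\le C\left(\mathrm e^{-\mathrm e^{cK}}+\frac{R((1-\epsilon)K/d,\,T)}{\sqrt T}\right).\tag{2}$$

The upper bound is attained by a procedure that we call zTSSO (zooming TSSO). It keeps the iteration structure of eTSSO, uses a kriging metamodel, and can run under the eTSSO budget rule. It replaces expected improvement and OCBA. We do not prove an upper bound for eTSSO itself, although our lower bound applies to it.

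The contribution is the joint dependence on $K$ and $T$, which to our knowledge has not been determined before. Its main ingredient is a reverse Bernstein inequality for arbitrary finite sets (Lemma 6). This shows that no arrangement of $K$ points is essentially better for estimating a gradient than $K/d$ points on each coordinate axis.

Several tools are borrowed:

- Replicated grids in shrinking neighborhoods appear in Belitser et al. (2012), and high-order differences along the axes in Fabian (1967).
- Our weights come from the formula of Riesz (1914). See Dette et al. (2010) for related slope designs.
- Superlinear convergence of successive interpolation, and limits on the order of such iterations, are classical (Brent, 1973; Kung and Traub, 1974).
- The scale $\log T/\log\log T$ is familiar from Gaussian-kernel bandits (Iwazaki, 2026; Ma and Scarlett, 2026).

Section 2 recalls the facts needed about kriging, and Section 3 describes zTSSO. Section 4 states the results, Section 5 draws their consequences for budget rules, and Section 6 concludes. All proofs are in the Appendix.

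## 2 Background: Meta-modeling with the Gaussian kernel

We minimize an unknown function $y$ over $\mathbb X=[0,1]^d$. A replication at $x$ returns $y(x)+\sigma(x)Z$, where $Z$ is a standard normal variable independent of the past. We write $|\cdot|$ for the Euclidean norm.

### 2.1 Deterministic Responses

The kernel is $\tau^2\exp(-\sum_l\phi_l(x_l-x_l')^2)$, with $\tau,\phi_l>0$, and $\bar\phi=\max_l\phi_l$. Let $\mathcal H$ be its reproducing kernel Hilbert space on $\mathbb X$. With $g(x)=\exp(-\sum_l\phi_lx_l^2)$, the functions

$$\varphi_\alpha(x)=\tau\sqrt{(2\phi)^\alpha/\alpha!}\;x^\alpha g(x),\qquad\alpha\in\mathbb N_0^d,$$

form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). Differentiating the kernel shows that the functional $f\mapsto\partial^\alpha f(x)$ has squared norm $\tau^2\prod_l\phi_l^{\alpha_l}(2\alpha_l)!/\alpha_l!$. Hence

$$|\partial^\alpha f(x)|\le\tau(4\bar\phi)^{|\alpha|/2}\sqrt{\alpha!}\,\|f\|_{\mathcal H},\tag{3}$$

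where $|\alpha|=\sum_l\alpha_l$ for a multi-index.

### 2.2 Stochastic Responses

A design $\mathcal D$ consists of points $z_i$ with weights $\lambda_i>0$. Given sample means $\bar Y_i=y(z_i)+\xi_i$, let $\hat y$ minimize

$$\|f\|_{\mathcal H}^2+\sum_i\lambda_i(\bar Y_i-f(z_i))^2 .$$

This is the zero-mean stochastic kriging predictor with nuggets $1/\lambda_i$ (Ankenman et al., 2010; Yin et al., 2011).

Put $\|f\|_{\mathcal D}^2=\|f\|_{\mathcal H}^2+\sum_i\lambda_if(z_i)^2$. The error $\psi=\hat y-y$ satisfies the normal equations

$$\langle\psi,f\rangle_{\mathcal D}=\sum_i\lambda_i\xi_if(z_i)-\langle y,f\rangle_{\mathcal H},\qquad f\in\mathcal H.$$

Taking $f=\psi$ gives

$$\|\psi\|_{\mathcal D}\le\|y\|_{\mathcal H}+\Big(\sum_i\lambda_i\xi_i^2\Big)^{1/2}.\tag{4}$$

Suppose now that the design is fixed and that $\lambda_i$ is the number of replications at $z_i$. Taking $f$ to be the $\mathcal D$-representer of a bounded linear functional $\mathcal L$ gives

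$$E|\mathcal L\psi|\le\big(\|y\|_{\mathcal H}+\sup\sigma\big)\sup\{|\mathcal Lf|:\|f\|_{\mathcal D}\le1\}.\tag{5}$$

## 3 zTSSO Algorithm

Iteration $k$ adds at most one point and distributes $B_k\ge1$ replications, including those of the new point. We write $W_k=B_1+\dots+B_k$. The inputs are the total budget $T$, a limit $K\le\infty$ on the number of points, and a tolerance $\epsilon\in(0,1/2]$. Set

$$\delta=\epsilon/4,\quad D=\lceil20/\delta\rceil,\quad r_*=T^{-1/(2D)},\quad n=\lceil r_*^{-16}\rceil,\quad\bar K=\min\{K,\lceil2dm_T\rceil\},$$

$$D_0=\lfloor\bar K^{1/(2d)}\rfloor,\quad J=\lfloor\delta\bar K/(D+1)^d\rfloor,\quad q=\lceil\min\{(1-\epsilon)K/d,\;m_T\}\rceil .$$

**Local fits.** For an axis-parallel cube $Q\subset\mathbb X$, let $G(Q,D)$ be its equispaced grid with $D+1$ points per axis, corners included. The operation $\mathrm{Fit}(Q,D)$ takes $n$ fresh replications at each grid point. It forms $\hat y$ from these data with weights $\lambda_i=\sqrt n$, and returns a minimizer of $\hat y$ over $Q$.

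**Axis weights.** For $i=1,\dots,2q$, put

$$t_i=\frac{(2i-1)\pi}{2q},\qquad \pi_i=\frac1{4q^2\sin^2(t_i/2)}.$$

The formula of Riesz (1914) states that $\sum_i\pi_i=1$ and that every trigonometric polynomial $\chi$ of degree at most $q$ satisfies

$$\chi'(0)=q\sum_{i=1}^{2q}(-1)^{i+1}\pi_i\,\chi(t_i).\tag{6}$$

The nodes are invariant under $t\mapsto\pi-t$ modulo $2\pi$, so $\sin t_i$ takes at most $q+1$ values.

**Algorithm 1: zTSSO**

1. *Global search.* Set $\hat x_0=\mathrm{Fit}(\mathbb X,D_0)$.

2. *Zoom.* For $j=1,\dots,J$:
   - Let $Q_j$ be the cube of side $r_j=\max\{\bar K^{-2^{j-1}},r_*\}$ centered at $\hat x_{j-1}$, translated into $\mathbb X$ if necessary.
   - Set $\hat x_j=\mathrm{Fit}(Q_j,D)$.
   - If $r_j=r_*$, set $Q=Q_j$ and $\tilde x=\hat x_j$, and go to Step 3.

   If the loop ends without reaching $r_*$, return $\hat x=\hat x_J$.

3. *Axis points.* Let
$$h=\min\Big\{\mathrm{dist}(\tilde x,\partial\mathbb X),\ \sqrt{q/(4\mathrm e\bar\phi)}\;T^{-1/(2q)}\Big\}.$$
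Add the points $z_{l,i}=\tilde x+h\sin(t_i)e_l$, where $e_1,\dots,e_d$ are the coordinate vectors.

4. *Evaluation.* Set $U=T$. Take $\lceil\delta U/(3(D+1)^d)\rceil$ fresh replications at each point of $G(Q,D)$. For each pair $(l,i)$, take $\lceil\delta U\pi_i/(3d)\rceil$ fresh replications at $z_{l,i}$. Form $\hat y$ from these data, with the replication counts as weights. Return a minimizer $\hat x$ of $\hat y$ over $Q$.

**Scheduling.** The points requested in Steps 1–3 are served in order. The current point receives replications until it has $n$ of them, and the next point is added at the following iteration. Surplus replications may be spent on existing points in any way, for instance by OCBA; the analysis ignores them. The remaining iterations carry out Step 4.

## 4 zTSSO Asymptotic behavior

The analysis has three parts:

- Part 1 bounds the derivative errors on the designs of Algorithm 1 and checks that these designs fit within the budgets (Lemmas 1–3).
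- Part 2 constructs, for an arbitrary design, a polynomial of low degree that is small at every design point and has a large gradient (Lemmas 4–6).
- Part 3 derives the rate of the algorithm (Theorems 1 and 2) and its optimality (Theorem 3).

### 4.1 Notation and Terminology

Positive constants $c,C$ may change from line to line. They depend only on $d$, $\epsilon$, the kernel and the quantities in the assumptions below. The phrase "for large $K$ and $T$" means that both exceed such a constant. No relation between $K$ and $T$ is implied.

We abbreviate $R_\pm=R((1\pm\epsilon)K/d,T)$. For a polynomial $P$, degree means total degree, and $|P|_1$ is the sum of the absolute values of its coefficients.

**Definition 1.** A *$(K,T)$-procedure* is any adaptive, possibly randomized rule that takes at most $T$ replications at no more than $K$ distinct points and returns some $\hat x\in\mathbb X$.

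**Definition 2.** For $\Lambda,\kappa>0$, the class $\mathcal F$ consists of the functions $y$ with $\|y\|_{\mathcal H}\le\Lambda$ that have a minimizer $x^*=x^*(y)\in[\kappa,1-\kappa]^d$ satisfying

$$y(x)-y(x^*)\ge\kappa|x-x^*|^2\qquad(x\in\mathbb X).$$

The *minimax location error* is $\mathcal E(K,T)=\inf\sup_{y\in\mathcal F}E|\hat x-x^*|$, where the infimum is over $(K,T)$-procedures.

### 4.2 Main Results

**Assumption 1.** *The noise satisfies $0<\sigma_-\le\sigma(x)\le\sigma_+$ on $\mathbb X$.*

**Assumption 2.** *The objective belongs to $\mathcal F$, and $\mathcal F$ has nonempty interior in $\mathcal H$.*

By (3), every $y\in\mathcal H$ whose minimizer is unique, interior and has a positive definite Hessian is an interior point of some such class. Assumption 2 is stronger than the uniqueness assumption stated by Pedrielli et al. (2020). Their proof does, however, use membership of $\mathcal H$ through Bull (2011), and a uniform bound on the location error requires some growth condition. Algorithm 1 uses none of $\Lambda$, $\kappa$ and $\sigma$.

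**Assumption 3.** *The budgets are of one of two kinds.*

- *(P) Planned: $B_1\le\dots\le B_K$, $W_K=T$, and $W_k\ge T^{k/K}$ for $1\le k\le K$.*
- *(A) Adaptive: $B_k$ may depend on the past, and $\max\{B_{k-1},k\}\le B_k\le bB_{k-1}$ for constants $b$ and $B_0$. The run ends after $T$ replications, and we set $K=\infty$.*

Case (P) includes $B_k=B_1\Gamma^{k-1}$ whenever $\Gamma\ge1$ and $B_1\ge\Gamma+1$, because the sequence $W_1,W_2/W_1,W_3/W_2,\dots$ is then nonincreasing. In particular, it includes the constant budgets of TSSO.

The eTSSO rule has the form $B_k=\max\{\lfloor C_kB_{k-1}\rfloor,N_0+k\}$ with $1\le C_k\le2$, where $N_0$ is the size of the initial design. All four of its variants therefore satisfy (A). This remains true if a fixed number of search replications is added to each $B_k$.

We begin with the designs of Algorithm 1.

**Lemma 1.** *There is $C_0$, depending only on $d$ and the kernel, with the following property. Let $Q\subset\mathbb X$ be a cube of side $r$ and let $D\ge2$ be any integer. If $\|f\|_{\mathcal H}\le1$ and $|f|\le\eta$ on $G(Q,D)$, then*

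$$\sup_Q|\partial^\alpha f|\le C_0^D\,r^{-|\alpha|}\big(r^{D+1}/\sqrt{D!}+\eta\big),\qquad|\alpha|\in\{1,2\}.$$

**Lemma 2.** *Let $K$ and $T$ be large. Suppose that Step 3 is reached with $x^*\in Q$ and $|\tilde x-x^*|\le r_*^2$. Let $\mathcal D$ be the design of Step 4, for any $U\in[\sqrt T,T]$. If $\|f\|_{\mathcal D}\le1$, then*

$$\sup_Q\|\nabla^2f\|\le\frac{C}{r_*^2\sqrt U},\qquad|\nabla f(x^*)|\le\frac{CR_-}{\sqrt U}.$$

**Lemma 3.** *For large $K$ and $T$, Steps 1–3 request $N\le(1-2\delta)\bar K$ points, and $n^2N\le T^\delta$. For $U\in[\sqrt T,T]$, Step 4 takes at most $\delta U$ replications. Under Assumption 3, Algorithm 1 always finishes within its budgets.*

The next three lemmas concern arbitrary point sets. The first is a regularized form of the radial isotropic position of Barthe (1998) and Forster (2002). The second is an approximate, quantitative relative of the theorem of Horn (1955) and Rado (1962) on partitions into linearly independent sets.

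**Lemma 4.** *Let $u_1,\dots,u_K\in\mathbb R^d$ and $p>K/d$. There is a symmetric positive definite matrix $S$ with operator norm $1$ such that*

$$\sum_i\frac{(Su_i)(Su_i)^\top}{1+|Su_i|^2}\preceq pI_d .$$

**Lemma 5.** *For $\zeta\in(0,1)$ there are $\gamma\in(0,1)$ and $p_0$, depending only on $\zeta$ and $d$, with the following property. Let $p\ge p_0$, and let unit vectors $\theta_1,\dots,\theta_\nu\in\mathbb R^d$ satisfy $\sum_i\theta_i\theta_i^\top\preceq pI_d$. Then all but $\zeta p$ of them can be divided into at most $p$ groups, each of which forms a matrix with at most $d$ columns and least singular value at least $\gamma$.*

**Lemma 6** (Reverse Bernstein inequality on finite sets)**.** *For large $K$ and any $u_1,\dots,u_K\in\mathbb R^d$, there is a real polynomial $P$ of degree at most $(1+\epsilon)K/d$ such that*

$$P(0)=0,\qquad\max_i|P(u_i)|\le1,\qquad|\nabla P(0)|\ge cK,\qquad|P|_1\le C^K.$$

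*The constants depend only on $d$ and $\epsilon$.*

No separation or boundedness of the points is required. This matters because a sequential search places its points at many different scales.

**Theorem 1** (Convergence rate of Algorithm 1)**.** *Under Assumptions 1–3, for large $K$ and $T$,*

$$\sup_{y\in\mathcal F}E|\hat x-x^*|\le C\Big(\mathrm e^{-\mathrm e^{cK}}+R_-/\sqrt T\Big).$$

*In case (A) the bound is $Cm_T/\sqrt T$.*

Bound (1) concerns the iterates of a single run. The next theorem has the same form.

**Theorem 2** (Convergence rate along one run)**.** *Let Assumptions 1 and 2 hold, with budgets as in (A) but without a final budget. There is a version of zTSSO, adding at most one point per iteration, whose reported point satisfies*

$$E|X_k^*-x^*|\le C\,m_w/\sqrt w+\sqrt d\,\Pr(W_k<w)$$

*for every $k$ and all large $w$. In particular, if $W_k\ge c\,\Gamma^k$ for some $\Gamma>1$, then*

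$$E|X_k^*-x^*|=O\Big(\frac{k}{\log k}\,\Gamma^{-k/2}\Big).$$

**Theorem 3** (Optimal joint rate)**.** *Under Assumptions 1 and 2, for every $\epsilon\in(0,1/2]$ and for large $K$ and $T$,*

$$c\Big(\mathrm e^{-C2^K}+R_+/\sqrt T\Big)\le\mathcal E(K,T)\le C\Big(\mathrm e^{-\mathrm e^{cK}}+R_-/\sqrt T\Big).$$

*The lower bound remains valid if $\sigma$ is known and $\mathcal F$ is replaced by any ball of $\mathcal H$ contained in it. The constants then also depend on the ball.*

## 5 Consequences for Budget Allocation

The comparisons in this section are analytical. The constants in Algorithm 1 were chosen for the proofs, and we make no claim about its performance at small budgets.

### 5.1 Impact of the Budget Rule

Since $\epsilon$ is arbitrary, Theorem 3 gives four regimes as $K,T\to\infty$.

| Number of points | Minimax location error |
|---|---|
| $K=O(\log\log T)$ | $\exp(-\mathrm e^{\Theta(K)})$ |
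| $\log\log T\ll K\ll m_T$ | $T^{-1/2+(1+o(1))d/(2K)}$ |
| $K\sim a\,d\,m_T$, with $0<a\le1$ | $T^{-1/2}(\log T)^{(1+a)/(2a)+o(1)}$ |
| $K\ge a\,d\,m_T$, with $a>1$ | $\Theta(m_T/\sqrt T)$ |

Write $\Gamma=T^{1/K}$ for the average growth factor of the cumulative budget. In the second regime the loss relative to $T^{-1/2}$ is $\Gamma^{d/2+o(1)}$. The growth factor thus enters with exponent $d/2$, whereas in (1) it enters with exponent $k/2$.

The threshold $K\sim dm_T$ corresponds to $\Gamma=(\log T)^{1/d+o(1)}$. Growth by a smaller power of $\log T$ costs only a constant factor, and growth by a larger power changes the rate. The eTSSO rule, which eventually at most doubles the budget, lies below this threshold.

### 5.2 Comparison with Earlier Guarantees

On $\mathcal F$, the optimality gap of Wang et al. (2026) translates into a location error $\widetilde O(T^{-1/4})$; their result does not itself need a growth condition. Theorem 3 gives $T^{-1/2+o(1)}$ with $C\log\log T$ points. It also shows that an error $T^{-\beta}$, for any $\beta>0$, requires at least $\log_2\log T-O(1)$ points.

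Direct methods for infinitely smooth objectives reach $T^{-1/2}$ up to logarithms by visiting order $T$ points. By the last row of the table, $(1+\epsilon)d\log T/\log\log T$ points already give the best order attainable with any number of points. By the lower bound, $(1-\epsilon)d\log T/\log\log T$ points do not.

## 6 Conclusions

We have determined how the location error of two-stage sequential optimization depends jointly on the number of iterations and on the simulation budget. The exponential factor in the eTSSO bound can be replaced by $\log T/\log\log T$ under the same budget rule, and the price of faster budget growth is given by (2).

Two questions remain open. The first is the constant in the exponent $\Theta(K)$ of the first regime. The second is whether expected improvement combined with OCBA attains any of these rates.

## APPENDIX: Proofs

### Proof of Lemma 1

Fix $x\in Q$, and let $P$ be the Taylor polynomial of $f$ at $x$ of degree $D$. Then $\partial^\alpha f(x)=\partial^\alpha P(x)$. By (3) and the inequality $\beta!\ge|\beta|!/d^{|\beta|}$, we have on $Q$

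$$|f-P|\le r^{D+1}\sum_{|\beta|=D+1}\frac{\sup|\partial^\beta f|}{\beta!}\le\frac{(C')^Dr^{D+1}}{\sqrt{D!}},$$

where $C'$ depends only on $d$ and the kernel. So $|P|$ is at most $\eta$ plus this quantity on the grid.

The polynomial $P$ equals its tensor Lagrange interpolant on the grid. On $[0,1]$, the $i$th Lagrange polynomial for the nodes $0,1/D,\dots,1$ and its first two derivatives are bounded by $D^{D+2}/(i!(D-i)!)$. These bounds sum over $i$ to at most $D^2(2\mathrm e)^D$. Taking products over the coordinates and rescaling to side $r$ proves the lemma. □

### Proof of Lemma 2

We have $\|f\|_{\mathcal H}\le1$, and $|f|\le CU^{-1/2}$ on $G(Q,D)$. Since $r_*^{D+1}\le T^{-1/2}\le U^{-1/2}$, Lemma 1 gives the Hessian bound.

Fix $l$, and let $P$ be the Taylor polynomial of degree $q$ of $s\mapsto f(\tilde x+se_l)$ at $0$. By (3), the choice of $h$, and $(q+1)!\ge(q/\mathrm e)^{q+1}$, the remainder on $[-h,h]$ is at most

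$$\frac{\tau(4\bar\phi h^2)^{(q+1)/2}}{\sqrt{(q+1)!}}\le\tau T^{-1/2}.$$

The weights of Step 4 give $\sum_i\pi_if(z_{l,i})^2\le3d/(\delta U)$. Applying (6) to $t\mapsto P(h\sin t)$ and then the Cauchy–Schwarz inequality, we obtain

$$|\partial_lf(\tilde x)|\le\frac qh\Big(\sum_i\pi_i|f(z_{l,i})|+\tau T^{-1/2}\Big)\le\frac{Cq}{h\sqrt U}.$$

Since $\mathrm{dist}(\tilde x,\partial\mathbb X)\ge\kappa/2$, we have $q/h\le C\max\{q,\sqrt q\,T^{1/(2q)}\}$. Put $q_0=\min\{(1-\epsilon)K/d,m_T\}$. Then $q_0\le q\le2q_0$ and $q_0\le\sqrt{q_0}\,T^{1/(2q_0)}=R_-$. Hence $q/h\le CR_-$.

Finally, the Hessian bound and $|\tilde x-x^*|\le r_*^2$ give $|\nabla f(x^*)-\nabla f(\tilde x)|\le CU^{-1/2}$. □

### Proof of Lemma 3

Since $\epsilon\le1/2$, we have $q\le(1-4\delta)\bar K/d+1$. Therefore

$$N\le(D_0+1)^d+J(D+1)^d+d(q+1)\le2^d\sqrt{\bar K}+(1-3\delta)\bar K+2d\le(1-2\delta)\bar K$$

for large $\bar K$. In particular $N=o(\log T)$. As $n=\lceil T^{8/D}\rceil$ and $16/D<\delta$, we get $n^2N\le T^\delta$. Step 4 takes at most $2\delta U/3+(D+1)^d+2dq\le\delta U$ replications.

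Budgets are nondecreasing, so the iterations with $B_k<n$ come first. Let $k_1$ be the number of them used by Steps 1–3. Each supplies at least one of the $nN$ required replications, so $W_{k_1}\le n^2N\le T^\delta$. Every later iteration completes a point. Hence Steps 1–3 end by iteration $k_1+N$.

In case (P), the inequality $W_{k_1}\le T^\delta$ forces $k_1\le\delta K$. So $k_1+N\le(1-\delta)K$, and at least $\delta T$ replications remain because the budgets are nondecreasing.

In case (A), $W_{k_1+N}\le T^\delta+Nb^N\max\{n,B_0\}\le T/2$, because $b^N=T^{o(1)}$. In both cases Step 4 can be completed. □

### Proof of Lemma 4

Minimize

$$\Phi(A)=\sum_i\log(1+u_i^\top Au_i)-p\log\det A$$

over symmetric matrices with $0\prec A\preceq I_d$. A minimizer $A$ exists because $\Phi\to\infty$ as $\det A\to0$. Since $\frac{d}{dt}\Phi(\mathrm e^tA)\le K-pd<0$, the minimizer has operator norm $1$.

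Put $S=A^{1/2}$. For a unit vector $v$ and $0\le t<1$, the matrix $S(I_d-tvv^\top)S$ is feasible. The derivative of $\Phi$ along this path at $t=0$ is therefore nonnegative:

$$p-\sum_i\frac{(v^\top Su_i)^2}{1+|Su_i|^2}\ge0.\qquad□$$

### Proof of Lemma 5

We use the existence theorem for determinantal measures (Lyons, 2003). It states that, for a symmetric $\nu\times\nu$ matrix with spectrum in $[0,1]$, there is a random set $\mathcal I\subset\{1,\dots,\nu\}$ such that $\Pr(I\subset\mathcal I)$ is the principal minor indexed by $I$, for every $I$.

Let $\Theta$ have columns $\theta_i$, and apply the theorem to $\Theta^\top\Theta/p$. Then $\#\mathcal I\le d$ and $\Pr(i\in\mathcal I)=1/p$. Taking traces in the hypothesis gives $\nu\le dp$.

Put $\eta=\zeta/(2d\mathrm e^d)$, and call $I$ *good* if $\det(\Theta_I^\top\Theta_I)\ge\eta$. Then

$$\Pr(\mathcal I\text{ is not good})\le\sum_I\eta\,p^{-\#I}=\eta(1+1/p)^\nu\le\eta\,\mathrm e^d.$$

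For a good set, the eigenvalues of $\Theta_I^\top\Theta_I$ are at most $d$. The least singular value of $\Theta_I$ is therefore at least $2\gamma:=(\eta/d^d)^{1/2}$.

Partition the unit sphere into $L_0=L_0(d,\gamma)$ cells of diameter at most $\gamma/\sqrt d$. The *type* of an index set records how many of its vectors lie in each cell. Sets of size at most $d$ have at most $(L_0+1)^d$ types. If a set has the type of a good set, the two matrices differ, after reordering columns, by at most $\gamma$ in Frobenius norm. Such a set thus has least singular value at least $\gamma$.

Let $\mu_{\mathsf t}$ be the probability that $\mathcal I$ is good and has type $\mathsf t$. For every cell, $p$ times the expected number of members of $\mathcal I$ in the cell equals the number of vectors in the cell. There are thus enough vectors to form $\lfloor p\mu_{\mathsf t}\rfloor$ groups of each nonzero type $\mathsf t$, all disjoint. This gives at most $p$ groups. The number of vectors they cover is at least

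$$p\,E[\#\mathcal I;\ \mathcal I\text{ good}]-d(L_0+1)^d\ \ge\ \nu-\zeta p/2-d(L_0+1)^d .$$

Take $p_0=2d(L_0+1)^d/\zeta$. □

### Proof of Lemma 6

Put $\zeta=\epsilon/10$, take $\gamma$ from Lemma 5, and set $\Delta=20\sqrt d/(\gamma\zeta)$. Take $S$ from Lemma 4 with $p=(1+\zeta)K/d$, and let $\omega$ be a unit vector with $S\omega=\omega$.

*Separating the scales.* The shells $\{\Delta^j<|Su|\le\Delta^{j+1}\}$, for $0\le j<\lceil d/\zeta\rceil$, are disjoint. One of them contains at most $\zeta K/d$ of the points. Let $\rho=\Delta^j$ be its inner radius, so that $1\le\rho\le C$.

Write $v=Su/\rho$ and $v_i=Su_i/\rho$. Call $v_i$ *inner* if $|v_i|\le1$, *middle* if $1<|v_i|\le\Delta$, and *outer* otherwise.

*Covering the outer points by hyperplanes.* An outer point has $|Su_i|^2\ge\Delta^2\ge1/\zeta$. By Lemma 4, the directions $\theta_i=v_i/|v_i|$ of the outer points satisfy

$$\sum\theta_i\theta_i^\top\preceq p'I_d,\qquad p'=(1+\zeta)^2K/d\le1.21\,K/d.$$

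Lemma 5 divides all but $\zeta p'$ of them into $L\le p'$ groups. For group $j$, the equations $a_j^\top\theta_i=1/|v_i|$ have a solution with $|a_j|\le\sqrt d/(\gamma\Delta)=\zeta/20$. The polynomial

$$\Pi(v)=\prod_{j=1}^L(1-a_j^\top v)$$

then vanishes at every grouped point. Let $\mathcal X$ index the middle points and the ungrouped outer points. We have $\#\mathcal X\le\zeta K/d+\zeta p'$.

*Controlling the inner points.* Put $M=\lceil\zeta K/d\rceil$ and

$$H(v)=\frac{\sin(M\omega^\top v/6)}{\Pi(v)}.$$

On the complex ball $|v|\le\mathrm e$, the function $H$ is analytic and bounded by $\exp(M/2+6\zeta L/20)$. Here we used $-\log(1-s)\le2s$ for $0\le s\le1/2$. By Cauchy's estimate along complex lines through $0$, the homogeneous part of $H$ of degree $j$ is at most $\mathrm e^{-j}$ times this bound on the complex unit ball.

Let $H_M$ be the Taylor polynomial of $H$ at $0$ of degree $M$. On the complex unit ball, $|\Pi|\le\exp(\zeta L/20)$, and so

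$$\big|H_M(v)\Pi(v)-\sin(M\omega^\top v/6)\big|\le\exp(-M/2+7\zeta L/20)\le1.\tag{7}$$

The last inequality holds because $\zeta L\le1.21M$.

*The polynomial.* Define

$$P(u)=\frac12H_M(v)\,\Pi(v)\prod_{i\in\mathcal X}\Big(1-\frac{v^\top v}{|v_i|^2}\Big),\qquad v=Su/\rho.$$

It vanishes at $0$ and at all middle and outer points. At an inner point, every factor of the last product lies in $[0,1]$, so (7) gives $|P|\le1$. Its gradient at $0$ is $M\omega/(12\rho)$, which has norm at least $cK$. For large $K$, its degree is at most

$$M+L+2\#\mathcal X\le(1+8\zeta)K/d+1\le(1+\epsilon)K/d.$$

Since $|v|\le|u|$, inequality (7) also gives $|P|\le C^K$ on the complex unit ball. Cauchy's estimates on the polydisc of radius $d^{-1/2}$ then give $|P|_1\le C^K$, with a larger $C$. □

### Proof of Theorem 1

By Lemma 3 the algorithm finishes. For later use we allow any $U\in[\sqrt T,T]$ in Step 4, and prove

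$$E|\hat x-x^*|\le C\big(\mathrm e^{-\mathrm e^{cK}}+R_-/\sqrt U\big).\tag{8}$$

If $x$ minimizes a predictor $\hat y=y+\psi$ over a cube containing $x^*$, then

$$\kappa|x-x^*|^2\le y(x)-y(x^*)\le\psi(x^*)-\psi(x).\tag{9}$$

*Steps 1 and 2.* There are at most $\bar K\le\log T$ fits, each with at most $\bar K$ points. Given the past, the sum $\sum_i\lambda_i\xi_i^2$ in a fit is stochastically dominated by $\sigma_+^2\chi^2_{\bar K}/\sqrt n$. We use the tail bound

$$\Pr(\chi^2_{\bar K}>s)\le2^{\bar K/2}\mathrm e^{-s/4}.\tag{10}$$

By (4) and (10), with probability at least $1-1/T$ every fit has $\|\psi\|_{\mathcal D}\le\Lambda+1$. We work on this event. Since $\lambda_i^{-1/2}\le r_*^4$, Lemma 1 applies to $\psi/(\Lambda+1)$ with $\eta=r_*^4$.

For the global fit, (9) gives

$$|\hat x_0-x^*|\le C\,C_0^{D_0}\big(1/\sqrt{D_0!}+r_*^4\big)\le\frac1{2\bar K}.$$

The second inequality holds for large $K$ and $T$, because $\bar K\le(D_0+1)^{2d}$ and $\bar KC_0^{D_0}=T^{o(1)}$. Since $r_1=1/\bar K$, it follows that $x^*\in Q_1$.

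If $x^*\in Q_j$, the same argument gives

$$|\hat x_j-x^*|\le C\big(r_j^D+r_*^4/r_j\big)\le2Cr_j^3\le r_j^2/2,$$

because $r_*\le r_j\le1/\bar K$. As $r_{j+1}\ge r_j^2$, we get $x^*\in Q_{j+1}$, and the induction continues.

If the algorithm returns $\hat x_J$, its error is at most $\bar K^{-2^J}\le\exp(-\mathrm e^{c\bar K})$. This is the first term of (8) when $\bar K=K$, and it is at most $1/T$ otherwise.

*Steps 3 and 4.* If Step 3 is reached, the hypotheses of Lemma 2 hold. Condition on Steps 1–3, and let $\psi$ be the error of the final predictor. By (5) and Lemma 2,

$$E|\nabla\psi(x^*)|\le CR_-/\sqrt U.$$

By (4) and (10), $\|\psi\|_{\mathcal D}\le\log T$ except with probability at most $1/T$. When this holds, Lemma 2 gives

$$\sup_Q\|\nabla^2\psi\|\le CT^{1/D-1/4}\log T\le\kappa.$$

Expanding the right side of (9) to second order then yields $|\hat x-x^*|\le2|\nabla\psi(x^*)|/\kappa$.

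The two exceptional events contribute at most $2\sqrt d/T$ to the expectation. This proves (8), and the choice $U=T$ proves the theorem. □

### Proof of Theorem 2

Number the replications consecutively, and put $T_i=2^{2^i}$ for $i$ larger than a constant. Use the odd-numbered replications in $(T_{i-1},T_i]$ to carry out Steps 1–3 with $T=T_{i+1}$, $K=\infty$ and $\epsilon=1/2$. Begin at the first iteration that starts after replication $T_{i-1}$. Step 3 is always reached, because $J$ is of order $m_T$ and hence $\bar K^{-2^{J-1}}\le r_*$.

We check that this construction ends in time. It begins by replication $(b+1)T_{i-1}+1$, with an iteration whose budget is at most $b^2T_{i-1}$. As in Lemma 3, the iterations with $B_k<2n$ use at most $2n^2N\le2T_{i-1}^{1/2}$ replications. At most $N$ further iterations are needed, each with budget at most $b^{N+2}T_{i-1}$. Since $N=o(\log T_i)$, the construction ends by replication $T_{i-1}^{1+o(1)}<T_i$.

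For each $U=2^j$ with $T_i\le U<T_{i+1}$, use the even-numbered replications in $(U,2U]$ to perform Step 4 on the points just constructed, with this value of $U$. There are $U/2\ge\delta U$ such replications, and no new points are needed. Call the output $\hat x^{(j)}$. By (8) and $m_{T_{i+1}}\le2m_U$,

$$E|\hat x^{(j)}-x^*|\le Cm_{2^j}2^{-j/2}.$$

Let $X_k^*=\hat x^{(j)}$ for the largest $j$ with $2^{j+1}\le W_k$. Before any output is available, report an arbitrary point. On $\{W_k\ge w\}$ we have $2^j>w/4$. Hence

$$E\big[|X_k^*-x^*|;\ W_k\ge w\big]\le C\sum_{2^j>w/4}m_{2^j}2^{-j/2}\le Cm_w/\sqrt w.$$

On the complementary event the error is at most $\sqrt d$. The last assertion follows by taking $w=c\,\Gamma^k$. □

### Proof of Theorem 3

Run without surplus replications, Algorithm 1 uses at most $K$ points and at most $nN+\delta T\le T$ replications, by Lemma 3. So (8) gives the upper bound. For the lower bound, fix a $(K,T)$-procedure. It suffices to prove each of the two terms separately.

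*A Gaussian prior.* Choose a ball of $\mathcal H$ contained in $\mathcal F$, with center $y_0$. Let the objective be

$$F=y_0+s_0\sum_\alpha2^{-|\alpha|}Z_\alpha\varphi_\alpha,$$

where the $Z_\alpha$ are independent standard normal variables. We have $E\|F-y_0\|_{\mathcal H}^2=s_0^2(4/3)^d$. For a small constant $s_0$, the event $\mathcal G$ that $F$ lies in the ball therefore has probability at least $3/4$. On $\mathcal G$ the minimizer is interior, so (3) gives

$$|\nabla F(x)|\le C_1|x-x^*(F)|\qquad(x\in\mathbb X).\tag{11}$$

The worst-case risk over the ball is at least $E[|\hat x-x^*(F)|;\mathcal G]$.

For a finite sum $f=\sum f_\alpha\varphi_\alpha$, put $\|f\|_*^2=s_0^{-2}\sum4^{|\alpha|}f_\alpha^2$. By the formula for $\varphi_\alpha$, there is $C_2\ge1$ such that every polynomial $P$ of degree at most $j$, with $j\ge1$, satisfies

$$\|gP\|_*\le(C_2\sqrt j)^j\,|P|_1.\tag{12}$$

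Condition on the procedure's randomization and on the observations, taken at $X_1,X_2,\dots$. Each $X_t$ is a function of the earlier observations. The posterior of $F$ is therefore Gaussian, with the covariance it would have if the $X_t$ had been fixed in advance.

Thus the posterior variance $s_l(x)^2$ of $\partial_lF(x)$ is the minimum over real $(a_t)$ of

$$\mathrm{Var}\Big(\partial_lF(x)-\sum_ta_tF(X_t)\Big)+\sum_ta_t^2\sigma^2(X_t),$$

where the variance is computed under the prior with the points held fixed. Write $\partial_lf(x)=[\partial_lf(x)-\sum a_tf(X_t)]+\sum a_tf(X_t)$ and apply the Cauchy–Schwarz inequality. This gives

$$|\partial_lf(x)|\le s_l(x)\Big(\|f\|_*^2+\sigma_-^{-2}\sum_tf(X_t)^2\Big)^{1/2}.\tag{13}$$

If the observations are noise-free and $f$ vanishes at the observed points, the same argument gives

$$|\partial_lf(x)|\le s_l(x)\|f\|_*.\tag{14}$$

Both inequalities hold for each realized design, so $f$ and $x$ may depend on the data.

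*The term $R_+/\sqrt T$.* Let $z_1,\dots,z_K$ be the sampled points, padded arbitrarily if there are fewer. We construct $f$ with

$$\|f\|_*\le1,\qquad\max_i|f(z_i)|\le T^{-1/2},\qquad|\nabla f(\hat x)|\ge cR_+/\sqrt T.\tag{15}$$

Put $p=(1+\epsilon)K/d$, and write the last bound of Lemma 6 as $|P|_1\le C_3^p$.

Suppose first that $p\le m_T$. Set $h'=2C_2C_3\sqrt p\,T^{-1/(2p)}$. Apply Lemma 6 to $u_i=(z_i-\hat x)/h'$, and let

$$f(x)=T^{-1/2}g(x)\,P\big((x-\hat x)/h'\big).$$

Since $c\le g\le1$ on $\mathbb X$ and $P(0)=0$, the second and third properties in (15) hold.

Under the substitution $u=(x-\hat x)/h'$, a monomial of degree $j$ becomes a polynomial with coefficient sum at most $(2/h')^j$. Hence (12) gives

$$\|f\|_*\le T^{-1/2}C_3^p\max_{1\le j\le p}\Big(\frac{2C_2\sqrt p}{h'}\Big)^j=T^{-1/2}C_3^p\max_{1\le j\le p}\Big(\frac{T^{1/(2p)}}{C_3}\Big)^j\le1.$$

The last step uses $T^{1/(2p)}\ge\sqrt{m_T}\ge C_3$ for large $T$.

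Suppose next that $p>m_T$. Choose an odd integer $j\in[m_T/3,m_T/2]$, and let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. It is bounded by $1$ on $[-1,1]$, and it satisfies $\mathsf T_j(0)=0$, $|\mathsf T_j'(0)|=j$ and $|\mathsf T_j|_1\le3^j$. Let

$$f(x)=T^{-1/2}g(x)\,\mathsf T_j\big(e_1^\top(x-\hat x)\big).$$

By (12), $\|f\|_*\le T^{-1/4}(6C_2)^{m_T/2}\le1$ for large $T$. So (15) holds in this case too.

By (13) and (15), for every realization of the data some coordinate $l$ has $s_l(\hat x)\ge s$, where $s=cR_+/\sqrt T$. A normal variable with standard deviation at least $s$ lies in $[-s/4,s/4]$ with probability at most $1/4$, whatever its mean.

With probability at least $1/2$, therefore, $\mathcal G$ occurs and $|\nabla F(\hat x)|>s/4$. By (11), the risk is at least $s/(8C_1)$.

*The term $\exp(-C2^K)$.* Give the procedure the exact value of $F$ whenever it visits a new point. It can simulate the replications from this value, so it becomes a randomized noise-free procedure. Let $z_1,\dots,z_K$ be its points in order of first visit, again padded if necessary, and put $z_{K+1}=\hat x$.

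For a constant $\mu\ge1$ to be chosen, define

$$\varrho_j=\mathrm e^{-\mu j^2}\prod_{i<j}\varrho_i .$$

Then $\varrho_j\le\varrho_i/2$ for $i<j$. The sums $\Sigma_j=\sum_{i\le j}\log(1/\varrho_i)$ satisfy $\Sigma_j=2\Sigma_{j-1}+\mu j^2$. Hence $\varrho_j\ge\exp(-6\mu2^j)$.

Let $A_j$ be the event that $|z_j-z_i|\ge\varrho_i/2$ for all $i<j$ and that $|\partial_1F(z_j)|\le C_1\varrho_j$. The first condition is determined before $F(z_j)$ is observed. When it holds, consider

$$P(x)=e_1^\top(x-z_j)\prod_{i<j}\frac{(z_j-z_i)^\top(x-z_i)}{|z_j-z_i|}.$$

This polynomial has degree $j$ and vanishes at $z_1,\dots,z_j$. Moreover,

$$|P|_1\le(2\sqrt d)^j,\qquad \partial_1P(z_j)=\prod_{i<j}|z_j-z_i|.$$

Apply (12) and (14) to $f=gP$. Given the first $j-1$ values, the posterior standard deviation of $\partial_1F(z_j)$ is at least $(C\sqrt j)^{-j}\prod_{i<j}\varrho_i$. Therefore

$$\Pr(A_j)\le C_1(C\sqrt j)^j\,\mathrm e^{-\mu j^2},$$

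with $C$ independent of $\mu$. Choose $\mu$ so that these bounds sum over $j\ge1$ to at most $1/4$.

Suppose that $\mathcal G$ occurs and that $j$ is the first index with $|z_j-x^*(F)|<\varrho_j$. Then $|z_j-z_i|\ge\varrho_i-\varrho_j\ge\varrho_i/2$ for all $i<j$, and (11) shows that $A_j$ occurs.

So with probability at least $1/2$, the event $\mathcal G$ occurs and no such index exists. In that case

$$|\hat x-x^*(F)|\ge\varrho_{K+1}\ge\exp(-12\mu2^K).$$

The risk is at least half of this quantity, which completes the proof. □
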